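# Stochastic Cubic Regularization Below the Noise Floor: A Tight High Probability Complexity Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cubic regularization with a biased function oracle whose error is sub-exponential of known scale $\epsilon_f$. The gradient and Hessian oracles deliver any requested accuracy except with a fixed probability $\delta<1/2$, in which case their output is arbitrary. Existing high probability bounds for adaptive cubic regularization in this model require the target accuracy $\epsilon$ to exceed a noise floor of order $\epsilon_f^{2/3}$. We remove this requirement. For objectives that are bounded below and have a Lipschitz Hessian, and for every $\epsilon>0$, our method generates an $\epsilon$-stationary point with probability $1-\beta$ within
$$O\big(\epsilon^{-3/2}+(1+\epsilon_f^{2/3}/\epsilon)\ln(1/\beta)\big)$$
oracle calls. For fixed $\delta>0$ and unrestricted dimension, we show that no randomized algorithm improves either term. If the gradient and third derivative are Lipschitz with known constants, the exponents $3/2$ and $2/3$ become $4/3$ and $3/4$, up to iterated logarithmic factors.

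**Keywords:** nonlinear optimization, cubic regularization, stochastic oracles, high probability, noise floor, lower bounds.

## 1. Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
where $\phi$ is smooth, possibly nonconvex, and accessible only through the following oracles. Each guarantee holds conditionally on everything that precedes the call.

**Stochastic zeroth order oracle (SZO).** On input $x$, it returns $f(x)$ with
$$\mathbb E\exp\big(|f(x)-\phi(x)|/\epsilon_f\big)\le e. \tag{1}$$

**Stochastic first order oracle (SFO).** On input $x$ and $M_1>0$, it returns $g$ with
$$\mathbb P(\|g-\nabla\phi(x)\|\le\kappa_gM_1)\ge1-\delta.$$

**Stochastic second order oracle (SSO).** On input $x$ and $M_2>0$, it returns a symmetric $H$ with
$$\mathbb P(\|H-\nabla^2\phi(x)\|\le\kappa_HM_2)\ge1-\delta.$$

Norms are Euclidean or operator norms, and one value $\delta\in(0,1/2)$ is used for all calls.

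These are the oracles of Scheinberg and Xie [14]. They assume that the absolute function error has mean at most some $m$ and is one-sided sub-exponential with parameters $(\nu,b)$. This implies (1) with $\epsilon_f=m+\max\{\nu,b\}$. The error may be a deterministic bias, so averaging need not reduce it.

**Related work.** Cartis and Scheinberg [6] bounded the expected complexity of adaptive cubic regularization [5] with probabilistic derivatives and exact function values. The result closest to ours is [14, Theorem 8], which allows noisy function values. It gives $O(\epsilon^{-3/2}+\ln(1/\beta))$ iterations with probability $1-\beta$, provided that
$$\epsilon\gtrsim\epsilon_f^{2/3}. \tag{2}$$
The extended version [15] adds second-order guarantees and retains this restriction. Similar floors appear for step search [12], trust region methods [2], negative curvature methods [1], and heavy-tailed function noise [16]. These methods use function values to test each step, so the decrease from one step must exceed the noise.

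Methods that ignore function values have no such floor. Their analyses assume exact derivatives [8], moment bounds on derivative errors [9], or accuracy at every iteration [18]. In our model the last condition can be enforced by repeating calls and taking a union bound. This costs $O(\epsilon^{-3/2}\ln(1/(\epsilon\beta)))$ calls, so confidence multiplies the main term.

For functions with a Lipschitz third derivative, Nesterov [13] showed in the convex case that second-order methods can attain third-order rates. He and Zhang [10] obtained $\widetilde O(\epsilon^{-4/3})$ for deterministic nonconvex problems.

**Our contributions.**

1. We remove (2), and also the Lipschitz gradient assumption of [14, 15] (Theorem 7). Above the floor, the bound has the same order in $\epsilon$ and $\beta$ as theirs. Below it, the main term remains $O(\epsilon^{-3/2})$, and the confidence term is multiplied by the ratio of the floor to $\epsilon$.
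2. We prove that this multiplier is necessary (Theorem 9). For fixed $\delta$, this determines the dimension-free minimax complexity up to a constant factor (Corollary 10).
3. When the gradient and third derivative are Lipschitz and the constants are known, we obtain the exponent $4/3$ of [10] with the stochastic oracles above and no floor (Theorem 8). Both terms of this bound are optimal up to iterated logarithms.

The method consults function values only after long blocks of steps. Within a block, it detects harmful steps by integrating gradient estimates along chords. Checking nested blocks with increasing redundancy, and undoing those that fail, is an idea from interactive coding [17]; see also [7]. The difficulty here is that a chord estimate loses accuracy as the chord grows. The rate of this loss determines the confidence term.

Proofs are collected in the appendices. Throughout, $C$ and $c$ denote positive absolute constants.

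## 2. Cubic regularization with nested checks

We first recall a standard way to increase reliability, due to Nemirovski and Yudin; see [11]. A *boosted estimate with input $M$ and confidence $a\ge1$* is obtained as follows. Call the derivative oracle $\lceil2a/(1-2\delta)^2\rceil$ times with input $M/3$. Around each answer, take the smallest ball containing more than half of the answers. Return an answer whose ball is smallest.

The estimate is *accurate* if its error is at most $\kappa_gM$ for a gradient, or $\kappa_HM$ for a Hessian.

---

**Algorithm 1: Cubic regularization with nested checks**

**Initialization:** Given $x_0,\epsilon,\epsilon_f,\delta$ and $\sigma>0$, set
$$p=3,\qquad r=\sqrt{\epsilon/(2\sigma)},\qquad u=\sigma r^3/4.$$
Let $h\ge0$ be the smallest integer with $2^{hp}u\ge8\epsilon_f$. Set
$$\ell=2^h,\quad n=\ell^p,\quad\lambda=\ell/n,\quad w_j=3\cdot2^{(j+1)p},\quad a_j=\lambda w_j+\ln(8w_j).$$

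**Repeat for $k=0,1,\dots$**

1. **Compute a block of steps.** Starting at $x_k$, apply $\mathrm{Run}_h$ successively $n/\ell$ times. Call the result $x_k^+$.
2. **Update the iterate.** Average $\ell$ SZO calls at each of $x_k$ and $x_k^+$. Let $x_{k+1}$ be the point with the smaller average.

---

**Algorithm 2: Subroutines**

$\mathrm{Step}(z,a)$: Obtain boosted estimates $g,H$ at $z$, with inputs $r^2,r$ and confidence $a+\ln2$. Compute a global minimizer $\hat s$ of
$$g^Ts+\tfrac12s^THs+\tfrac\sigma3\|s\|^3. \tag{3}$$
Set $s=\hat s$ if $\|\hat s\|\le r$, and $s=r\hat s/\|\hat s\|$ otherwise. Name $z+s$ as a trial point and return it.

$\mathrm{Diff}(z,z',a)$: Obtain boosted gradients $g_\pm$ at $z+(\frac12\pm\frac1{\sqrt{12}})(z'-z)$, with input $r^2$ and confidence $a+\ln2$. Return $\frac12(g_++g_-)^T(z'-z)$.

$\mathrm{Run}_0(z)$: Return $\mathrm{Step}(z,a_0)$.

$\mathrm{Run}_j(z)$, for $j\ge1$: Compute $z'=\mathrm{Run}_{j-1}(\mathrm{Run}_{j-1}(z))$. If $\mathrm{Diff}(z,z',a_j)>2^{jp}u$, return $z$. Otherwise return $z'$.

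---

**Remark 1 (Unknown constants).** When a suitable $\sigma$ is unknown, we use the usual interleaving of independent runs. Fix any $\sigma_0>0$, and let copy $j\ge1$ of Algorithm 1 use $\sigma=2^{j-1}\sigma_0$. In sweep $m=1,2,\dots$, copy $j$ makes its next oracle call if $j^2$ divides $m$. We call this the *interleaved method*.

## 3. The stochastic process and its properties

**Assumption 1.** The function $\phi$ is bounded below by $\phi^*$ and has an $L_H$-Lipschitz Hessian.

Write $\Delta=\phi(x_0)-\phi^*$ and $\bar L=\max\{L_H,\kappa_g,\kappa_H\}$. Following [14], we measure the time needed to generate a stationary trial point. We count every oracle call, including repetitions.

**Definition 2 (Stopping time).** An algorithm may name at most one trial point after each oracle call. Let $T_\epsilon$ be the number of calls made when it first names a point $x$ with $\|\nabla\phi(x)\|\le\epsilon$.

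The analysis uses only the following properties of the subroutines. Here $a\ge1$, and $\chi\ge1$ is a cost factor.

- **(P1)** Step and Diff each use at most $C\chi a/(1-2\delta)^2$ calls. With conditional probability at least $1-e^{-a}$, all boosted estimates in the invocation are accurate.
- **(P2)** Step always returns a point within distance $r$ of its input. If its estimates are accurate, it either names an $\epsilon$-stationary point or decreases $\phi$ by at least $u$.
- **(P3)** If $\|z'-z\|\le ir$ with $i\ge1$, and its estimates are accurate, Diff returns $\phi(z')-\phi(z)$ with error at most $i^pu$.

**Lemma 3.** Let Assumption 1 hold and $\sigma\ge8\bar L$. Then (P1)–(P3) hold with $p=3$ and $\chi=1$. The stationary point in (P2) can also be required to satisfy $\nabla^2\phi(x)\succeq-\sqrt{\sigma\epsilon}\,I$.

The invocations of Run in one iteration form $n/\ell$ complete binary trees. An invocation of $\mathrm{Run}_j$ is a *node of height $j$*. Each leaf owns one invocation of Step, and each other node owns one invocation of Diff.

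**Definition 4 (True node).** A node is *true* if all estimates in the invocation it owns are accurate. Otherwise it is *false*.

**Definition 5 (Error weights).** Give a node of height $j$ the weight $w_j$. Let $U_k$ be the total weight of the false nodes in iteration $k$. Let $E_k$ be the sum of the absolute errors of its $2\ell$ SZO calls, divided by $\ell$.

Let $\mathcal F_k$ denote the history before iteration $k$, and $\mathcal G_k$ the history just before its SZO calls.

**Proposition 6 (Properties of the process).** Suppose (P1)–(P3) hold with $p\in\{3,4\}$. Then, for every $k$:

(i) Iteration $k$ uses at most $C\chi n/(1-2\delta)^2$ calls.

(ii) If iteration $k$ names no $\epsilon$-stationary point, then
$$\min\{\phi(x_k),\phi(x_k^+)\}\le\phi(x_k)-(n-U_k)u.$$

(iii) $\mathbb E[e^{\lambda U_k}\mid\mathcal F_k]\le e^{\ell/4}$.

(iv) $\phi(x_{k+1})\le\min\{\phi(x_k),\phi(x_k^+)\}+E_k$, and $\mathbb E[e^{\lambda E_k/u}\mid\mathcal G_k]\le e^{\ell/4}$.

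## 4. High probability oracle complexity

Our main result imposes no relation between $\epsilon$ and $\epsilon_f$.

**Theorem 7.** Let Assumption 1 hold, and let $\epsilon>0$ and $t\ge1$. Define
$$B(\sigma,t)=\frac{C}{(1-2\delta)^2}\left[\frac{\sqrt\sigma\,(\Delta+\epsilon_f)}{\epsilon^{3/2}}+\left(1+\frac{\sigma^{1/3}\epsilon_f^{2/3}}{\epsilon}\right)t\right].$$

(a) If $\sigma\ge8\bar L$, Algorithm 1 satisfies $\mathbb P(T_\epsilon\le B(\sigma,t))\ge1-e^{-t}$.

(b) Let $\bar\sigma=\max\{\sigma_0,8\bar L\}$. The interleaved method, which is not given $L_H,\kappa_g,\kappa_H,\Delta$ or $t$, satisfies
$$\mathbb P\Big(T_\epsilon\le2\big(2+\log_2(\bar\sigma/\sigma_0)\big)^2B(2\bar\sigma,t)\Big)\ge1-e^{-t}.$$

Both statements remain valid if the trial point must also satisfy $\lambda_{\min}(\nabla^2\phi(x))\ge-\sqrt{\sigma\epsilon}$, with $\sigma=2\bar\sigma$ in (b).

Additional smoothness improves both exponents, with the same oracles.

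**Theorem 8.** Suppose $\phi\ge\phi^*$, its gradient is $L$-Lipschitz, and its third derivative is $L_3$-Lipschitz. Suppose $L,L_3,\kappa_g,\kappa_H$ are known. For $\epsilon>0$, put $J_\epsilon=\ln\ln(16+LL_3^{-1/3}\epsilon^{-2/3})$. Run Algorithm 1 with the parameters and subroutines of Appendix C. Then, for every $t\ge1$, with probability at least $1-e^{-t}$,
$$T_\epsilon\le\frac{CJ_\epsilon(1+\ln J_\epsilon)}{(1-2\delta)^2}\left[\frac{L_3^{1/3}(\Delta+\epsilon_f)}{\epsilon^{4/3}}+\left(1+\frac{L_3^{1/4}\epsilon_f^{3/4}}{\epsilon}\right)t\right].$$

In the following lower bound, the first term is due to Carmon, Duchi, Hinder and Sidford [4]. Our contribution is the second.

**Theorem 9.** Let $p\in\{3,4\}$, $\delta\in(0,1/2)$ and $\beta\in(0,1/4]$. Let $\epsilon,\epsilon_f,\Delta,K>0$ satisfy
$$D:=\Delta K^{1/(p-1)}\epsilon^{-p/(p-1)}\ge C.$$
Suppose a possibly randomized algorithm has $\mathbb P(T_\epsilon>N)\le\beta$ in every dimension, for all admissible oracles, and for every $\phi$ with $\phi(x_0)-\inf\phi\le\Delta$ and $K$-Lipschitz derivative of order $p-1$. Then
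$$N\ge c\left[D+\left(1+\frac{K^{1/p}\min\{\epsilon_f,\Delta\}^{(p-1)/p}}{\epsilon}\right)\frac{\ln(1/\beta)}{\ln(1/\delta)}\right].$$
This holds even if $\nabla\phi$ is also required to be $CK^{2/p}\Delta^{1-2/p}$-Lipschitz.

**Corollary 10.** Fix $\delta\in(0,1/2)$. In the setting of Theorem 9 with $p=3$ and $K=L_H$, and with all problem and oracle constants known, the smallest achievable $N$ is
$$\Theta\left(\frac{\Delta\sqrt{L_H}}{\epsilon^{3/2}}+\left(1+\frac{L_H^{1/3}\min\{\epsilon_f,\Delta\}^{2/3}}{\epsilon}\right)\ln\frac1\beta\right).$$
The implied constants depend only on $\delta$.

**Remark 11.**

1. Fix $\epsilon_f$ and the other constants, and let $\epsilon\to0$, so that (2) fails. Then $O(\epsilon^{-3/2})$ calls give failure probability $\exp(-\epsilon^{-1/2})$, and the order of this exponent is optimal. The union bound described in Section 1 needs order $\epsilon^{-2}$ calls for the same guarantee.
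2. The input $\epsilon_f$ may be any value for which (1) holds. Overestimating it increases the bound but does not limit the attainable accuracy.
3. Algorithm 1 requests gradient and Hessian accuracies of order $\epsilon$ and $\sqrt\epsilon$, as in [15]. Theorem 8 requests accuracies of order $\epsilon$ and $\epsilon^{2/3}$, each divided by a logarithm.

## Appendix A. Proof of Lemma 3

**(P1).** Suppose a boosted estimate uses $m$ calls. Let $e_0$ be the error bound of a successful call. By the Azuma–Hoeffding inequality, at least half of the calls fail with conditional probability at most
$$\exp\big(-m(1-2\delta)^2/2\big)\le e^{-a}.$$
Otherwise, every successful answer has a ball of radius at most $2e_0$. The selected ball is no larger and contains a successful answer. Its center therefore has error at most $3e_0$ and is accurate. Each subroutine uses two estimates of confidence $a+\ln2$, so a union bound gives (P1).

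**(P2).** The distance bound holds by construction. By [5, Theorem 3.1], a global minimizer of (3) satisfies
$$(H+\sigma\|\hat s\|I)\hat s=-g,\qquad H+\sigma\|\hat s\|I\succeq0. \tag{4}$$
Assume the estimates are accurate. If $\|\hat s\|\le r$, then
$$\|\nabla\phi(z+s)\|\le\|g+Hs\|+(\kappa_g+\kappa_H+L_H/2)r^2\le2\sigma r^2=\epsilon,$$
$$\lambda_{\min}(\nabla^2\phi(z+s))\ge-(\sigma+\kappa_H+L_H)r\ge-\sqrt{\sigma\epsilon}.$$
If $\|\hat s\|>r$, write $s=\alpha\hat s$ with $0<\alpha<1$. By (4),
$$g^Ts+\tfrac12s^THs=-(\alpha-\tfrac12\alpha^2)\hat s^T(H+\sigma\|\hat s\|I)\hat s-\tfrac12\sigma\|\hat s\|r^2\le-\tfrac12\sigma r^3.$$
Taylor's theorem now gives
$$\phi(z+s)-\phi(z)\le\left(-\frac\sigma2+\kappa_g+\frac{\kappa_H}2+\frac{L_H}6\right)r^3\le-u.$$

**(P3).** We prove the quadrature estimate for both $p=3$ and $p=4$. Suppose $\nabla^{p-1}\phi$ is $K$-Lipschitz. Put $v=z'-z$ and $\psi(\xi)=\nabla\phi(z+\xi v)^Tv$, so that $\int_0^1\psi=\phi(z')-\phi(z)$.

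On $[0,1]$, the Taylor polynomial of $\psi$ at $1/2$ of degree $p-2$ has error at most $\frac12K\|v\|^p(\xi-\frac12)^2$. Averaging at $\frac12\pm\frac1{\sqrt{12}}$ integrates quadratics exactly. Both the integral and the two-point average of this error bound equal $K\|v\|^p/24$. Hence, if the gradient errors are at most $e_g$, the error of Diff is at most
$$K\|v\|^p/12+e_g\|v\|. \tag{5}$$
For $p=3$, this is at most $\bar Lr^3(i^3/12+i)\le i^3u$. ∎

## Appendix B. Proofs of Proposition 6 and Theorem 7

For a node of height $j$ with input $z$ and output $z^{\rm out}$, define its *loss* as
$$\frac{\phi(z^{\rm out})-\phi(z)}u+2^j.$$

**Lemma 12.** Suppose (P2) and (P3) hold. In an iteration that names no $\epsilon$-stationary point, the loss of each true node is at most the total weight of its false descendants.

**Proof.** We use induction on the height. A true leaf has nonpositive loss by (P2).

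Consider a true node of height $j\ge1$, with input $z$ and tentative output $z'$. Each leaf moves at most $r$, and undoing a node makes its displacement zero. Thus $\|z'-z\|\le2^jr$, whatever the oracle answers were. By (P3), the error of this node's Diff is at most $2^{jp}u$.

If the node returns $z$, then $\phi(z')>\phi(z)$. If it returns $z'$, then $\phi(z')-\phi(z)\le2\cdot2^{jp}u$. In both cases,
$$\phi(z^{\rm out})\le\min\{\phi(z'),\ \phi(z)+2\cdot2^{jp}u\}.$$

The first bound shows that the loss is at most the sum of the children's losses. This proves the claim when both children are true. The second shows that the loss is at most $3\cdot2^{jp}=w_{j-1}$. This proves the claim when a child is false. ∎

### B.1. Proof of Proposition 6

(i) There are $n2^{-j}$ nodes of height $j$, and
$$\sum_{j=0}^h2^{-j}a_j=3\cdot2^p\sum_{j=0}^h2^{(j-h)(p-1)}+\sum_{j=0}^h2^{-j}\ln(8w_j)\le C.$$
Apply (P1) and add the $2\ell\le2n$ function calls.

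(ii) The claim is immediate if $U_k\ge n$. If $U_k<n$, every root is true, because $w_h>n$. The losses of the roots sum to $(\phi(x_k^+)-\phi(x_k))/u+n$. By Lemma 12, this is at most $U_k$.

(iii) Order the nodes by the time of the invocation they own. This order is deterministic. Conditionally on the past, a node of height $j$ is false with probability at most $e^{-a_j}$. Its factor in $e^{\lambda U_k}$ therefore has conditional expectation at most
$$1+e^{-a_j}(e^{\lambda w_j}-1)\le1+\lambda w_je^{\lambda w_j-a_j}=1+\lambda/8.$$
There are fewer than $2n$ nodes. Successive conditioning gives the bound $e^{\lambda n/4}=e^{\ell/4}$.

(iv) The errors of the two averages sum to at most $E_k$, which gives the first claim. For the second, $\lambda E_k/u$ is the sum of the $2\ell$ absolute errors divided by $nu$. Since $nu\ge8\epsilon_f$, Jensen's inequality and (1) bound the conditional exponential moment of each summand by $e^{1/8}$. Successive conditioning completes the proof. ∎

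### B.2. Proof of Theorem 7

We first assume only (P1)–(P3) and $\phi\ge\phi^*$. Let $A_k$ be the event that iterations $0,\dots,k-1$ name no $\epsilon$-stationary point. Put
$$Y_k=\mathbf 1_{A_k}\exp\big(\lambda(\phi(x_k)-\phi^*)/u\big).$$
Parts (ii) and (iv) of Proposition 6 give
$$Y_{k+1}\le Y_k\exp(-\ell+\lambda U_k+\lambda E_k/u).$$
Conditioning first on $\mathcal G_k$ and then on $\mathcal F_k$, we obtain $\mathbb E[Y_{k+1}\mid\mathcal F_k]\le e^{-\ell/2}Y_k$. Since $Y_k\ge\mathbf 1_{A_k}$,
$$\mathbb P(A_k)\le\exp\left(\frac{\ell\Delta}{nu}-\frac{k\ell}2\right).$$
This is at most $e^{-t}$ for $k=\lceil2\Delta/(nu)+2t/\ell\rceil$. For this $k$,
$$nk\le n+2\Delta/u+2\ell^{p-1}t.$$
Minimality of $h$ gives $\ell\le\max\{1,2(8\epsilon_f/u)^{1/p}\}$. By part (i), for $t\ge1$, with probability at least $1-e^{-t}$,
$$T_\epsilon\le\frac{C\chi}{(1-2\delta)^2}\left[\frac{\Delta+\epsilon_f}u+\left(1+\Big(\frac{\epsilon_f}u\Big)^{(p-1)/p}\right)t\right]. \tag{6}$$

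Part (a) follows from Lemma 3, with $p=3$, $\chi=1$ and $u=\epsilon^{3/2}/(8\sqrt{2\sigma})$.

For (b), copy $j=1+\lceil\log_2(\bar\sigma/\sigma_0)\rceil$ has $\sigma\in[\bar\sigma,2\bar\sigma)$, so (a) applies to it. Its $N$th call occurs in sweep $j^2N$. By the end of that sweep, all copies together have made at most $j^2N\sum_{i\ge1}i^{-2}\le2j^2N$ calls.

Stationarity entered the argument only through (P2). The second-order statements therefore follow from the last assertion of Lemma 3. ∎

## Appendix C. Proof of Theorem 8

We construct subroutines satisfying (P1)–(P3) with $p=4$. Testing points in opposite directions to cancel a third-order term is an idea used in [3].

Set
$$R=2^{-9}(\epsilon/L_3)^{1/3},\quad\Gamma_j=16^{2^j},\quad\rho_j=R/\Gamma_j^4,\quad\tau_j=(\tfrac12-2^{-j-2})\epsilon.$$
Let $J$ be the least $j\ge1$ with $L\rho_j\le\epsilon/2$. Then $J\le CJ_\epsilon$. Put
$$\eta=2^{-J-6}\epsilon,\qquad r=3R,\qquad u=\epsilon\rho_0/96.$$
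Diff now requests gradient error $u/(2r)$. Since $L_3r^4/12\le u/2$, estimate (5) gives (P3).

**The new Step.** Start with $y_0=z$ and an empty list of candidates. For $j=0,\dots,J$, obtain boosted estimates $g_j,H_j$ at $y_j$, with requested errors $\eta$ and $\eta/\rho_0$. Let $s_j$ minimize (3) with these estimates and $\sigma=\tau_j/\rho_j^2$. Set
$$\nu_j=\max\left\{\frac{\|s_j\|}{\rho_j},\ \sqrt{\frac{\max\{0,s_j^TH_js_j\}}{\tau_j\rho_j}}\right\}.$$

- If $\nu_j\le1$, level $j$ *passes*. Add $y_j-s_j$ to the list and set $y_{j+1}=y_j+s_j$.
- Otherwise, put $v=s_j/\nu_j$ and leave the loop. If $j=0$, add $z+v/2$ and $z-v$. If $j\ge1$, write $\Gamma=\Gamma_j$, $q=\Gamma^2s_{j-1}$, $w=\Gamma^3v$ and $\alpha=1-3/\Gamma^2$, and add
$$y_j\pm\Gamma^4v,\qquad y_j+w+\alpha q,\qquad y_j+w-q,\qquad y_j-w.$$

If all levels pass, name $y_J$ and return $z$. Otherwise, apply Diff from $z$ to each candidate and return a candidate with the smallest estimate.

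There are at most $4J+12$ boosted estimates. Giving each confidence $a+\ln(4J+12)$ proves (P1) with $\chi=J(1+\ln J)$. Each candidate is within $2R$ of some $y_j$, and $\|y_j-z\|\le2\rho_0$. This proves the distance bound in (P2). From now on, assume that all estimates are accurate.

**Consequences of the test.** At a passing level, (4) gives
$$\|s_j\|\le\rho_j,\quad\|\nabla\phi(y_j)+\nabla^2\phi(y_j)s_j\|\le\tau_j+2\eta,\quad s_j^T\nabla^2\phi(y_j)s_j\le\epsilon\rho_j/2. \tag{7}$$
If all levels pass, then $\|\nabla\phi(y_J)\|\le\tau_J+2\eta+L\rho_J\le\epsilon$, as required.

Suppose instead that level $j$ fails, and put $b=v^TH_jv$. Then $\|v\|\le\rho_j$ and $b\le\tau_j\rho_j$, with equality in at least one. By (4),
$$-g_j^Tv=\nu_j(b+\nu_j\sigma\|v\|^3)\ge0.$$
As $\nu_j>1$, it follows that $-g_j^Tv\ge\max\{0,b+\sigma\|v\|^3\}$. Either equality case now yields
$$-g_j^Tv\ge\tau_j\rho_j+\min\{0,b\},\qquad g_j^Tv+b/2\le-\tau_j\rho_j/2. \tag{8}$$

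By (P3) with $i=1$, it suffices to find a candidate with value at most $\phi(z)-3u$. For displacements of length at most $2R$, the third-order Taylor polynomial of $\phi$ has error at most
$$\omega:=L_3R^4=2^{-11}\epsilon\rho_0.$$

**Failure at level $0$.** The weights $8/9$ and $1/9$ cancel the cubic Taylor terms at $v/2$ and $-v$. By (8) and $\eta\le\epsilon/128$,
$$\tfrac89\phi(z+v/2)+\tfrac19\phi(z-v)-\phi(z)\le\tfrac13\left(-\tfrac\epsilon8+\tfrac32\eta\right)\rho_0+\omega\le-3u.$$

**Failure at level $j\ge1$.** Suppose every candidate has value above $\phi(z)-3u$. For $i<j$, (7) gives
$$\phi(y_i+s_i)+\phi(y_i-s_i)\le2\phi(y_i)+\epsilon\rho_0/2+2\omega.$$
Hence $\phi(y_{i+1})-\phi(z)\le2(\phi(y_i)-\phi(z))+\epsilon\rho_0$, and so
$$\phi(y_j)-\phi(z)\le2^j\epsilon\rho_0\le\Gamma\epsilon R. \tag{9}$$

Write $y=y_j$, $s=s_{j-1}$ and $\gamma=\tau_j-\tau_{j-1}=2^{-j-2}\epsilon$. We will use
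$$\rho_{j-1}=R/\Gamma^2,\qquad\eta\le\gamma/16,\qquad\Gamma\gamma\ge32\epsilon.$$

*Case 1: $b<-\gamma\rho_j/8$.* Then $v^T\nabla^2\phi(y)v\le-\gamma\rho_j/16$. The average of $\phi(y\pm\Gamma^4v)$ is at most $\phi(y)-\Gamma^3\epsilon R+\omega$.

*Case 2: $b\ge-\gamma\rho_j/8$.* Let $\mathcal T=\nabla^3\phi(y)$. Taylor's theorem gives
$$\left\|\nabla\phi(y)-\nabla\phi(y-s)-\nabla^2\phi(y-s)s-\tfrac12\mathcal T[s,s]\right\|\le L_3\|s\|^3\le\gamma/32.$$
Take the inner product with $v$ and use (7) and (8). This gives
$$\tfrac12\mathcal T[s,s,v]\le(-\gamma+\gamma/8+3\eta+\gamma/32)\rho_j\le-\gamma\rho_j/2.$$
Consequently $\mathcal T[q,q,w]\le-\Gamma^3\gamma R\le-32\Gamma^2\epsilon R$. From $b\le\tau_j\rho_j$ and (7), we also have
$$w^T\nabla^2\phi(y)w\le\tfrac12\Gamma^2\epsilon R,$$
$$q^T(\nabla^2\phi(y)-\mathcal T[s])q\le q^T\nabla^2\phi(y-s)q+\omega\le\Gamma^2\epsilon R.$$

Give the last three candidates the weights $\frac1{2(1+\alpha)}$, $\frac\alpha{2(1+\alpha)}$ and $\frac12$. Since $(1-\alpha)q/3=s$, the weighted average of the third-order Taylor polynomial at $y$ equals
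$$\phi(y)+\tfrac12w^T\nabla^2\phi(y)w+\frac\alpha4\Big(q^T(\nabla^2\phi(y)-\mathcal T[s])q+\mathcal T[q,q,w]\Big).$$
As $\alpha\ge1/2$, this is at most $\phi(y)-3\Gamma^2\epsilon R$.

In both cases, some candidate has value at most $\phi(y)-3\Gamma^2\epsilon R+\omega$. By (9), this is below $\phi(z)-3u$, a contradiction. Thus (P2) holds. Since $u=c\,\epsilon^{4/3}L_3^{-1/3}$, the theorem follows from (6). ∎

## Appendix D. Proofs of Theorem 9 and Corollary 10

### D.1. Proof of Theorem 9

We use the following result of [4, Theorem 2]. Every randomized algorithm with exact access to all derivatives needs at least $cD$ queries, on some function of the stated class, to query an $\epsilon$-stationary point with probability $1/2$.

The hard function there is a rescaling of one whose derivatives of each fixed order have dimension-independent Lipschitz constants. Its gradient has Lipschitz constant $O(K(\epsilon/K)^{(p-2)/(p-1)})$, which meets our requirement since $D\ge C$. Treating trial points as additional queries gives $2N\ge cD$.

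For the second term, we construct a function that decreases linearly except on narrow, randomly placed ramps. Its total oscillation is hidden by the function noise.

**The function.** Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a real parameter $\ell\ge2$, define smooth functions of period $\ell^p$ by
$$\psi(\xi)=-\xi+\ell^pS\big((\xi-1)/\ell\big),\qquad\zeta(\xi)=S(\xi)S(\ell+2-\xi),\qquad0\le\xi<\ell^p.$$
Call $[0,\ell+2]+\ell^p\mathbb Z$ the *window*. Outside it, $\psi'=-1$ and $\zeta=0$. For $0<\ell<2$, take instead $\psi=0$ and $\zeta=1$, and let the window be $\mathbb R$. In either case, the window has density
$$\varrho\le9/(1+\ell^{p-1}).$$

Let $\theta$ be uniform on $[0,\ell^p]$ and let $\theta_1,\dots,\theta_d$ be uniform on $[0,2\pi]$, all independent. With $b=d^{-1/6}$, define on $\mathbb R\times\mathbb R^d$
$$G(y)=b^4\sum_{i=1}^d\sin(y_i/b-\theta_i),\qquad F(\xi,y)=\psi(\xi-\theta)+\zeta(\xi-\theta)\sin G(y).$$
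The term involving $G$ prevents a trial point in the window from being stationary by accident.

We have $\|\nabla G\|\le1$. The derivatives of $G$ of orders $2,3,4$ are diagonal tensors of norm at most $1$. Hence $\|\nabla^pF\|\le c_0$ for an absolute constant $c_0$, and $\|\nabla^2F\|\le C(1+\ell^{p-2})$.

Set
$$R=(5c_0\epsilon/K)^{1/(p-1)},\quad A=5\epsilon R,\quad\ell=\left(\frac{\min\{\epsilon_f,\Delta\}}{4A}\right)^{1/p},\quad\phi(x)=AF(x/R).$$
Then $\nabla^{p-1}\phi$ is $K$-Lipschitz. The assumption $D\ge C$ ensures $2A\le\Delta$. If $\ell\ge2$, then $|\phi|\le2A\ell^p=\min\{\epsilon_f,\Delta\}/2$. If $\ell<2$, then $|\phi|\le A$. In both cases the initial gap is at most $\Delta$, and $\|\nabla^2\phi\|\le CK^{2/p}\Delta^{1-2/p}$.

**Typical points.** Let $\eta=\min\{1,\epsilon_f/A,1/(2\max S')\}$. Call $x=R(\xi,y)$ *typical* if $|G(y)|\le\eta$ and $\|\nabla G(y)\|\ge1/2$.

At a typical point, $|\phi(x)|\le\epsilon_f$. Moreover, either $\zeta(\xi-\theta)=1$ and $\|\nabla_yF\|\ge1/4$, or $\psi'(\xi-\theta)=-1$ and $|\partial_\xi F|\ge1/2$. Thus $\|\nabla\phi(x)\|\ge5\epsilon/4$.

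For fixed $y$, the variable $G(y)$ has mean zero and variance $b^2/2$. Also, $\|\nabla G(y)\|^2$ is an average of $d$ independent variables with mean $1/2$ and variance $1/8$. By Chebyshev's inequality, a fixed point is atypical with probability at most $b^2/(2\eta^2)+2/d$. Choose $d$ so large that this is at most $1/(4N)$.

**The oracles.** The SZO returns $0$ when $|\phi(x)|\le\epsilon_f$, and $\phi(x)$ otherwise. Each derivative call independently returns the exact answer with probability $1-\delta$. With probability $\delta$, it returns the *default* gradient $(-5\epsilon,0)$ or the default Hessian $0$. These oracles are admissible for all accuracy inputs. When $\xi-\theta$ is outside the window, the default derivatives are exact.

**The coupling.** Fix the algorithm's random seed. Consider the reference run of $N$ calls in which all function answers are zero and all derivative answers are defaults. Its query and trial points, at most $2N$ in total, do not depend on $\theta,\theta_1,\dots,\theta_d$.

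Let $\mathcal A$ be the event that all these points are typical. Then $\mathbb P(\mathcal A)\ge1/2$.

Let $W$ count the derivative queries of the reference run with $\xi-\theta$ in the window. Then $\mathbb EW\le\varrho N$. Let $\mathcal B$ be the event that the oracle's coin selects the default at each of those calls. By Jensen's inequality,
$$\mathbb P(\mathcal B)=\mathbb E\,\delta^W\ge\delta^{\varrho N}.$$

Given the seed, $\mathcal A$ depends only on the $\theta_i$, while $\mathcal B$ depends only on $\theta$ and the coins. They are therefore independent. On their intersection, induction on the calls shows that the actual run equals the reference run. None of its trial points is $\epsilon$-stationary.

Averaging over the seed and the phases, some instance satisfies $\mathbb P(T_\epsilon>N)\ge\delta^{\varrho N}/2$. Since $\beta\le1/4$, this forces
$$N\ge\frac{\ln(1/(2\beta))}{\varrho\ln(1/\delta)}\ge\frac{1+\ell^{p-1}}{18}\cdot\frac{\ln(1/\beta)}{\ln(1/\delta)}.$$
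Finally, $\ell^{p-1}\ge cK^{1/p}\min\{\epsilon_f,\Delta\}^{(p-1)/p}/\epsilon$. Combining this with $2N\ge cD$ proves the theorem. ∎

### D.2. Proof of Corollary 10

Theorem 9 gives the lower bound. For the upper bound, rescale the oracle inputs so that $\kappa_g,\kappa_H\le L_H$, and take $\sigma=8L_H$. If $\epsilon_f\le\Delta$, apply Theorem 7(a).

If $\epsilon_f>\Delta$, choose $h$ with $\Delta$ in place of $\epsilon_f$, omit the function calls, and start every iteration at $x_0$. The proofs of Proposition 6(i)–(iii) are unchanged. By (ii), an iteration that names no $\epsilon$-stationary point has
$$U_k\ge n-\Delta/u\ge7n/8.$$
By (iii) and Markov's inequality, this has conditional probability at most $e^{-\ell/2}$. Thus $\lceil2\ln(1/\beta)/\ell\rceil$ iterations suffice. By (i), they use $O(\ell^3+\ell^2\ln(1/\beta))$ calls, which is the stated bound. ∎

## References

[1] A. S. Berahas, R. Bollapragada and W. Dong. Negative curvature methods with high-probability complexity guarantees for stochastic nonconvex optimization. arXiv:2603.03625, 2026.

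[2] L. Cao, A. S. Berahas and K. Scheinberg. First- and second-order high probability complexity bounds for trust-region methods with noisy oracles. *Math. Program.*, 2024.

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[5] C. Cartis, N. I. M. Gould and Ph. L. Toint. Adaptive cubic regularisation methods for unconstrained optimization. Part I. *Math. Program.*, 2011.

[6] C. Cartis and K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 2018.

[7] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.

[8] S. Gratton, S. Jerad and Ph. L. Toint. Convergence properties of an objective-function-free optimization regularization algorithm, including an $O(\epsilon^{-3/2})$ complexity bound. *SIAM J. Optim.*, 2023.

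[9] S. Gratton, S. Jerad and Ph. L. Toint. A stochastic objective-function-free adaptive regularization method with optimal complexity. *Open J. Math. Optim.*, 2025.

[10] C. He and S. Zhang. Proximal point Newton methods for nonconvex optimization. arXiv:2610.36256, 2026.

[11] D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.*, 2016.

[12] B. Jin, K. Scheinberg and M. Xie. High probability complexity bounds for adaptive step search based on stochastic oracles. *SIAM J. Optim.*, 2024.

[13] Yu. Nesterov. Superfast second-order methods for unconstrained convex optimization. *J. Optim. Theory Appl.*, 2021.

[14] K. Scheinberg and M. Xie. Stochastic adaptive regularization method with cubics: a high probability complexity bound. *OPT Workshop on Optimization for Machine Learning*, 2022; also *Winter Simulation Conference*, 2023.

[15] K. Scheinberg and M. Xie. First- and second-order stochastic adaptive regularization with cubics: high probability iteration and sample complexity. arXiv:2308.13161, 2025 version.

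[16] K. Scheinberg and M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411, 2025.

[17] L. J. Schulman. Communication on noisy channels: a coding theorem for computation. *FOCS*, 1992.

[18] N. Tripuraneni, M. Stern, C. Jin, J. Regier and M. I. Jordan. Stochastic cubic regularization for fast nonconvex optimization. *NeurIPS*, 2018.
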